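# Identifying Causal Abstractions Without Anchors Takes Exponential Disjunctness

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction can be discovered by factorizing the adjacency matrix of a low-level causal graph, provided that the factorization is unique. Saulus, Lacoste-Julien and Sridhar (2026) obtain uniqueness from anchors, and suggest $r$-disjunctness together with $s$-sparsity as a weaker hypothesis. We determine how much disjunctness is needed to dispense with anchors entirely. We prove that (1) identifiability can fail when $r$ is exponential in $s$, (2) the threshold is $(1+o(1))\,2^{s-1}/(\pi s)^{1/4}$, and below it the worst ratio of Boolean rank to number of factors has an asymptotically exact formula, and (3) over a wide range of parameters, the smallest counterexample has $r^{\Theta(\log r/\log s)}$ factors.

## 1 Introduction

When many low-level variables interact through a few shared quantities, those quantities are natural candidates for a high-level causal model. Saulus et al. (2026) formalize this with factor directed acyclic graphs (f-DAGs), in which every influence between observed variables passes through a latent factor. They show that the factors form a causal abstraction. They also show that the low-level graph determines the factors if each one has *anchors*: a parent that feeds no other factor, and a child that reads no other factor.

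Anchors are doubtful in distributed systems, where each neuron or gene may serve several purposes. Appendix B.4 of the same paper therefore introduces a graded version, $r$-disjunctness, which only asks that each factor be distinguishable from any $r$ others. There, anchors are kept on one side of each factor, and $r$ is taken to be at least the sparsity $s$.

We ask how large $r$ must be when disjunctness replaces anchors on both sides. A value depending only on $s$ suffices, however many factors there are, but it is exponential in $s$. For instance, suppose each variable touches at most 10 factors. Then 10-disjunctness allows the Boolean rank to be 2000 times smaller than the true number of factors, and 224-disjunctness still does not give identifiability. We prove that these examples are asymptotically the worst possible, including the leading constant.

## 2 Related work

Factor DAGs are due to Lopez et al. (2022). The identifiability theorems of Saulus et al. (2026) and Gu et al. (2026) both assume an exclusive parent and an exclusive child for each factor. Miron et al. (2021) and DeSantis et al. (2021) study uniqueness of Boolean factorizations in general. Lin and Xu (2026) characterize identifiability of Boolean factor models without pure nodes. They assume that every latent configuration occurs, up to equivalence, whereas only sparse configurations occur here. We know of no earlier threshold in terms of sparsity and disjunctness, the latter being a notion from group testing (Kautz and Singleton, 1964).

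Our tools come from extremal set theory. Each new rectangle in Theorem 1 is a version of the construction of Erdős and Lovász (1975) and Tuza (1985), which attaches a new point to each balanced partition of a set. The converse uses the fractional cover bound (Karchmer et al., 1995) and the random-order proof of the inequality of Bollobás (1965).

The closest technical work is by Iarovikova et al. (2026), who asymptotically determine the largest ground set of a maximal intersecting family. They separate rare from frequent elements, order the frequent ones at random, and apply a weighted inequality to the rest. Our Lemma 5 follows this plan, but must count many witnesses for the same element. Their weighted inequality (Theorem 14) uses a largest witness for each element, while our Lemma 4 is an averaged inequality for prescribed witnesses. Its proof uses induction by random restrictions, as in Chiarelli et al. (2020) and Wellens (2020).

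## 3 Background notions

Logarithms are in base 2, and $x_+=\max(x,0)$.

**Definition 1 (f-DAG).** An f-DAG $G$ is a directed acyclic bipartite graph between observed variables and $m$ factors. We write $\mathrm{Pa}$ and $\mathrm{Ch}$ for parents and children in $G$. The low-level adjacency matrix $A$ has $A_{XY}=1$ exactly when $\mathrm{Ch}_X\cap\mathrm{Pa}_Y\ne\emptyset$.

A *rectangle* is a product of two nonempty sets of variables on which $A$ equals 1. A Boolean *factorization* of $A$ is a list of rectangles covering its ones, and $\operatorname{rank}(A)$ is the length of a shortest one. The rectangles $\mathrm{Pa}_k\times\mathrm{Ch}_k$ form the factorization of $G$. Conversely, each factorization of $A$ defines an f-DAG.

**Definition 2 (Identifiability).** $G$ is *identifiable* if its factorization is, up to order, the only factorization of $A$ with at most $m$ terms.

**Causal abstractions.** An f-SCM equips an f-DAG with mechanisms, with noise entering only at the variables. Eliminating the factors gives a low-level model, and eliminating the variables gives a high-level model. By Theorem 1 of Saulus et al. (2026), the second is always a causal abstraction (a uniform transformation) of the first.

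## 4 Towards identifiability without anchors

We impose the two conditions of Saulus et al. (2026, Appendix B.4) on both sides of each factor. Throughout, $s\ge2$ and $r\ge1$.

**Definition 3 (Sparsity).** $G$ is *$s$-sparse* if every variable has at most $s$ parents and at most $s$ children.

**Definition 4 (Disjunctness).** $G$ is *$r$-disjunct* if, for every factor $k$ and every set $F$ of at most $r$ other factors, $k$ has a parent $X$ with $\mathrm{Ch}_X\cap F=\emptyset$ and a child $Y$ with $\mathrm{Pa}_Y\cap F=\emptyset$.

The anchor assumption is equivalent to $r$-disjunctness for all $r$. Our results involve the quantities
$$N=\binom{2s-2}{s-1},\qquad \gamma=\frac{(r+1)(r-s+2)_+}{N}.$$

**Key idea.** Disjunctness guarantees each factor $(r+1)(r-s+2)_+$ edges that no other factor explains. A spurious rectangle can take one such edge from each of $N$ different factors. When $\gamma\le1$, spurious rectangles can therefore be as economical as true ones.

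## 5 Theoretical results

We first give the counterexamples, then show that they are optimal, and finally study their size. Complete proofs are in Appendix A.

### 5.1 Disjunct f-DAGs that are not identifiable

**Theorem 1 (Counterexamples).** For all $s\ge3$, $r\ge1$ and $\delta>0$, there is an $s$-sparse, $r$-disjunct f-DAG with $\operatorname{rank}(A)\le(\gamma+\delta)m$, which is not identifiable if $\gamma\le1$.

**Example 1.** The choice $r=s$ fails for every $s\ge4$. For $s=10$ we have $N=48620$. Then $r=10$ gives $\gamma=1/2210$, and $r=224$ gives $\gamma=48600/48620$.

Assuming that the Boolean rank equals the number of factors does not remove the problem.

**Proposition 1 (Ties at the true rank).** Let $r\ge s-1$. If some $s$-sparse, $r$-disjunct f-DAG with $m$ factors is not identifiable, then there is such an f-DAG with $\operatorname{rank}(A)=m$.

### 5.2 The sharp threshold

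**Theorem 2 (Optimality).** There is a function $\varepsilon(s)\to0$ such that every $s$-sparse, $r$-disjunct f-DAG satisfies
$$\operatorname{rank}(A)\ge\min\{1,(1-\varepsilon(s))\gamma\}\,m,$$
and is identifiable if $(1-\varepsilon(s))\gamma>1$.

The proof randomly selects about $\gamma N$ exclusive edges for each factor. It then shows that a rectangle not contained in a true one covers at most $(1+o(1))N$ selected edges on average. Together, the two theorems give our main conclusion.

**Corollary 1 (Threshold).** As $s\to\infty$, the least $r$ for which all $s$-sparse, $r$-disjunct f-DAGs are identifiable is
$$(1+o(1))\sqrt N=(1+o(1))\,\frac{2^{s-1}}{(\pi s)^{1/4}}.$$
Uniformly in $r$, the infimum of $\operatorname{rank}(A)/m$ over $s$-sparse, $r$-disjunct f-DAGs is $(1+o(1))\min\{1,\gamma\}$.

Theorem 2 contains the anchor theorem, since an anchored f-DAG is $s$-sparse for all large $s$ and $r$-disjunct for all $r$.

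### 5.3 The size of counterexamples

The graphs of Theorem 1 are very large. They can be made much smaller, up to a limit.

**Theorem 3 (Number of factors).** There is an absolute constant $C$ such that:

(a) Every non-identifiable $s$-sparse, $r$-disjunct f-DAG satisfies
$$\log m\ge\frac{\log^2r}{2\log s}-C\log r.$$

(b) If $s\le r\le2^{s/10}$ and $q=\lfloor s/(5\log r)\rfloor$, there is such an f-DAG with
$$\log m\le\frac{2\log^2r}{\log q}+C\log r.$$

In words, the smallest counterexample has $r^{\Theta(\log r/\log s)}$ factors when $r$ lies between a large fixed power of $s$ and $2^{s^{1-\eta}}$, for fixed $\eta>0$. Solving for $r$, the threshold for graphs with at most $m$ factors is $2^{\Theta(\sqrt{\log m\,\log s})}$ when $\log m\le s\le m^{o(1)}$.

### 5.4 Consequences for causal abstractions

**Corollary 2 (Indistinguishable abstractions).** Each non-identifiable f-DAG above carries an f-SCM whose low-level model is also generated by a different f-DAG with no more factors. No observational or interventional data on the variables separates the two resulting abstractions.

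*Proof.* In both f-DAGs, let each factor be the maximum of its parents. Let each variable be its own noise plus the maximum of its parent factors, with $\max\emptyset=0$. After eliminating the factors, each variable is its noise plus the maximum of its parents in $A$. This model depends only on $A$. ∎

## 6 Discussion and future work

Sparsity and disjunctness can replace anchors completely, but only when $r$ is about $2^{s-1}/(\pi s)^{1/4}$. Below this value, minimizing the number of factors may return the wrong abstraction.

These results concern recovery from the low-level graph, against all competing factorizations. The competitors we construct need not be $s$-sparse. Our counterexamples therefore do not address learners that enforce the true sparsity or restrict the mechanisms, nor the setting with anchors on one side.

Two quantitative questions remain. We have not optimized $\varepsilon(s)$, so the exact threshold for small $s$ is open. The leading constants in Theorem 3 also differ by a factor of four, even when $\log q\sim\log s$.

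## Appendix A. Proofs of the theoretical results

Throughout, $a=s-1$.

### A.1 Proof of Theorem 1

**Construction.** Let $t=r+1$. For $i,j\in\mathbb Z_t$, put
$$S_i=\{(i,l):l\in[a]\},\qquad T_j=\{(j-l,l):l\in[a]\}.$$
The $S_i$ are pairwise disjoint, and so are the $T_j$. Moreover, $S_i$ meets $T_j$ exactly when $j-i\in\{1,\dots,a\}$ modulo $t$. Thus $t(t-a)_+=\gamma N$ pairs $(S_i,T_j)$ are disjoint.

Take a large finite set $H\supseteq\mathbb Z_t\times[a]$ of *helper* factors. Add one *main* factor for each permutation $\pi$ of $H$, so that $m=|H|+|H|!$. The variables are sources $X_{\pi,i}$ and sinks $Y_{\pi,j}$, with
$$\mathrm{Ch}_{X_{\pi,i}}=\{\pi\}\cup\pi(S_i),\qquad \mathrm{Pa}_{Y_{\pi,j}}=\{\pi\}\cup\pi(T_j).$$
This graph is acyclic and $s$-sparse.

**Disjunctness.** A main factor has $r+1$ parents, no two of which share another factor. For a helper $e$ and a set $F$ of at most $r$ other factors, choose an $a$-subset of $H\setminus F$ containing $e$. More than $r$ permutations map $S_0$ onto it, so one of them, $\pi$, lies outside $F$. Then $X_{\pi,0}$ is the required parent. Children are handled in the same way.

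**A second factorization.** Keep the helper rectangles. The uncovered edges are the $\gamma N|H|!$ pairs $(X_{\pi,i},Y_{\pi,j})$ with $S_i\cap T_j=\emptyset$. Label each by $(\pi(S_i),\pi(T_j))$. By symmetry, all ordered pairs of disjoint $a$-subsets of $H$ occur equally often as labels.

We can therefore split these edges into $\gamma|H|!$ groups of the following form: for some $2a$-set $W$, the group has one edge for each of the $N$ labels $(S,W\setminus S)$. The sources and sinks of a group form a rectangle, because $S$ meets $W\setminus S'$ whenever $S\ne S'$.

This factorization has $|H|+\gamma|H|!$ terms. That is at most $(\gamma+\delta)m$ for large $H$, and less than $m$ if $\gamma<1$.

If $\gamma=1$, it has $m$ terms and differs from the factorization of $G$, since the sources of a group have no common factor. They share no helper. They share no main factor because, as $a\ge2$, their helper sets are not pairwise disjoint. ∎

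### A.2 Proof of Theorem 2

If $r<a$, then $\gamma=0$ and there is nothing to prove. Assume $r\ge a$.

**Rows, columns and witnesses.** For each variable $X$, complete $\mathrm{Ch}_X$ to an $s$-set $r+1$ times, each time using new symbols that appear nowhere else. Call these sets the *rows* of $X$. Define the *columns* of $Y$ from $\mathrm{Pa}_Y$ in the same way. Each row and column remembers its variable. Disjunctness gives:

> **(D)** For every factor $k$ and every set $F$ of at most $r$ other factors or symbols, some row and some column contain $k$ and avoid $F$.

The rows and columns of a rectangle are those of its variables. Each of its rows meets each of its columns.

A *witness* $\omega=(k,S,T)$ consists of a row $S\cup\{k\}$ and a column $T\cup\{k\}$, where $S$ and $T$ are disjoint $a$-sets. Its *centre* is $k$, and its *elements* are those of $S\cup T\cup\{k\}$. We use the pseudometric
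$$d(\omega,\omega')=|S\setminus S'|+|T\setminus T'|.$$

A rectangle is *pure* if some factor $k$ lies in all its rows and columns, and *mixed* otherwise. A pure rectangle lies inside $\mathrm{Pa}_k\times\mathrm{Ch}_k$, and all its witnesses have centre $k$.

**Lemma 1 (Pure factorizations).** Suppose a factorization with at most $m$ terms has, for each factor $k$, a pure rectangle containing a witness with centre $k$. Then it is the factorization of $G$.

*Proof.* These $m$ rectangles are distinct, so there are no others. By (D), each parent and each child of $k$ takes part in a witness with centre $k$. Only the rectangle for $k$ can cover that witness. This rectangle is therefore all of $\mathrm{Pa}_k\times\mathrm{Ch}_k$. ∎

**Lemma 2 (Arrays in a mixed rectangle).** Suppose each factor $k$ has an array of witnesses $(k,S_i,T_{ij})$, with $i$ and $j$ each taking at most $t$ values. Suppose each element lies in at most $c$ of the $S_i$, and for each $i$ in at most $c$ of the $T_{ij}$.

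Fix a mixed rectangle, and call $k$ *exceptional* if it lies in all its rows or in all its columns. There are at most $2s$ exceptional factors. The rectangle contains at most $cst$ entries of each exceptional array, and at most $(cs)^2$ entries of each other array.

*Proof.* If some column of the rectangle avoids $k$, it meets every $S_i$ occurring in the rectangle, so at most $cs$ indices $i$ occur. If some row avoids $k$, then likewise at most $cs$ indices $j$ occur for each $i$. Every $k$ satisfies one of these hypotheses, and non-exceptional factors satisfy both. The exceptional factors all lie in the union of any one row and any one column. ∎

**An averaged inequality.** The next two lemmas concern a finite set $K$ in which each $k$ has disjoint sets $S_k,T_k\subseteq K\setminus\{k\}$. The row of $k$ is $S_k\cup\{k\}$, its column is $T_k\cup\{k\}$, and its *support* is their union. Its *weight* is $2^{-|S_k|-|T_k|}$.

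A subset $\mathcal C\subseteq K$ is *compatible* if each of its rows meets each of its columns. It is *closed* if it contains the supports of its members.

**Lemma 3 (Small systems).** Let $\mathcal C$ be compatible, with $|S_k|,|T_k|\le1$ for all $k\in\mathcal C$. Its total weight is at most 1, with equality only if it is closed. If all these sets have size exactly 1, then $|\mathcal C|\le4$, with equality only if $\mathcal C$ has two disjoint rows and two disjoint columns.

*Proof.* Suppose $S_k=\emptyset$ for some member $k$; the case $T_k=\emptyset$ is symmetric. Every other member $l$ has $T_l=\{k\}$, so its row must meet $T_k$. If $T_k=\emptyset$, then $\mathcal C=\{k\}$.

If $T_k=\{f\}$, a member $l\notin\{k,f\}$ has row $\{l,f\}$ and column $\{l,k\}$, so there is at most one such $l$. If there is none, the weight is at most $\frac12+\frac12$, with equality only if $f\in\mathcal C$ and $S_f=\emptyset$. If there is one, then either $f\notin\mathcal C$ and the weight is $\frac34$, or $f\in\mathcal C$, $S_f=\{l\}$ and the weight is 1. All equality cases are closed.

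Now suppose all the sets have size 1. If the rows pairwise meet, they lie in a triangle or share a point $c$. In the second case, the column of a member other than $c$ avoids $c$, so it contains every member other than $c$. Either way $|\mathcal C|\le3$. The same holds if the columns pairwise meet.

Hence $|\mathcal C|\ge4$ gives two disjoint rows and two disjoint columns. These two pairs cover the same four points, which then contain every row and column. ∎

**Lemma 4 (Averaged inequality).** Let $w>0$. Let $\mathcal W$ be a random compatible subset of $K$ such that $\Pr(k\in\mathcal W)\ge w\,2^{|S_k|+|T_k|}$ for every $k$. Then $\Pr(\mathcal W\ne\emptyset)\ge w|K|$.

*Proof.* Take a counterexample with $|K|$ minimal.

*Restrictions.* For nonempty $J\subseteq K$, send each element of $J$ left or right by an independent fair coin. Say that $k\notin J$ *survives* if $S_k\cap J$ goes left and $T_k\cap J$ goes right. The survivors of a compatible set remain compatible after $J$ is deleted from their rows and columns.

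So the survivors $\mathcal W'$ of $\mathcal W$ satisfy the hypothesis on $K\setminus J$. Minimality gives
$$\Pr(\mathcal W\ne\emptyset,\ \mathcal W'=\emptyset)<w|J|.\tag{1}$$
Note that $\mathcal W'=\emptyset$ whenever an entire row of $\mathcal W$ goes left or an entire column goes right. These two events are disjoint.

Let $\alpha=|S_k|$ and $\beta=|T_k|$. Taking $J$ in (1) to be the row of $k$, and then its column, gives $2^{\beta-1}<\alpha+1$ and $2^{\alpha-1}<\beta+1$. Hence $\alpha=\beta\le2$. The case $\alpha=\beta=0$ violates (1) with $J=\{k\}$. So each $k$ is *small* ($\alpha=\beta=1$, weight $\frac14$) or *large* ($\alpha=\beta=2$, weight $\frac1{16}$).

No large support contains a small support. Otherwise, take $J$ to be the large one. Conditionally on $\mathcal W$, we have $\mathcal W'=\emptyset$ with probability at least $\frac12$ if the small element is in $\mathcal W$, and at least $\frac14$ if the large one is. The left side of (1) is then at least $(4w+16w)/4=5w$, a contradiction.

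We now show that every compatible $\mathcal C$ has weight at most 1. This gives the contradiction $w|K|\le\mathbb E[\text{weight of }\mathcal W]\le\Pr(\mathcal W\ne\emptyset)$.

*Case 1: $\mathcal C$ has a small member $k$.* Write $S_k=\{e\}$, $T_k=\{f\}$ and $J=\{k,e,f\}$. For $l\in\mathcal C\setminus J$, the set $S_l$ meets $\{k,f\}$, the set $T_l$ meets $\{k,e\}$, and the support of $l$ does not contain $J$. Therefore $S_l\cap J=\{p\}$ and $T_l\cap J=\{q\}$, with
$$(p,q)\in\{(k,e),(f,e),(f,k)\}.$$

Split these members into two groups according to $q$. Deleting $J$ leaves each group compatible and multiplies its weight by 4. By Lemma 3, each group has weight at most $\frac14$. They cannot both attain $\frac14$: both would be closed after the deletion, and a row of the group $q=k$ would miss a column of the group $q=e$.

So $\mathcal C\setminus J$ has weight at most $\frac7{16}$, and we are done unless $e$ and $f$ are both small members of $\mathcal C$. We may assume this for every small member $k$. The small members then form a closed set, of size 3 or 4 by Lemma 3.

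- If there are four, a large member $l$ would have $S_l$ meeting two disjoint columns and $T_l$ meeting two disjoint rows. Its support would contain all four, which is excluded. So the weight is 1.
- If there are three, they form $J$. Their columns have at most one common point, and so do their rows. This determines $(p,q)$, so at most one group is nonempty. The weight is at most $\frac34+\frac14$.

*Case 2: all members are large.* Let $J$ be the support of a member $k$, and consider the 32 assignments of $J$. In 8 of them, no member of $\mathcal C$ survives. In each of the other 24, the survivors have weight at most 1 after deleting $J$, by Lemma 3. The average of these 32 weights is the weight of $\mathcal C\setminus J$. So $|\mathcal C\setminus J|\le12$, and equality requires all 24 survivor sets to be nonempty and closed.

Suppose equality holds. For each $q$ in the row of $k$, consider the assignment sending only $q$ right. Its survivors are the members $l\notin J$ with $T_l\cap J=\{q\}$. These three sets are disjoint and closed, so a row from one can meet a column from another only inside $J$.

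A survivor $l$ for $q=k$ therefore has $S_l=S_k$. Its row then misses the column of $k$, a contradiction. Thus $|\mathcal C|\le11+5=16$. ∎

**Random orders.** From now on $s$ is large, and all asymptotics depend only on $s$. Put $\ell=\lceil\log^2s\rceil$ and $D=2\ell^4$. Order all factors and symbols uniformly at random, and write $S<T$ if all of $S$ precedes all of $T$. For disjoint sets of sizes $a+x$ and $a+y$, with $|x|,|y|\le\ell^2$,
$$\Pr(S<T)=\binom{2a+x+y}{a+x}^{-1}=(1+o(1))\frac{2^{-x-y}}N.\tag{2}$$

Take two witnesses at distance greater than $\ell^2$. Delete at most $\ell$ elements from each, leaving $(\bar S,\bar T)$ and $(\bar S',\bar T')$. Then
$$\Pr(\bar S<\bar T\text{ and }\bar S'<\bar T')\le2^{-\ell}/N.\tag{3}$$
Indeed, by symmetry assume $|S\setminus S'|>\ell^2/2$. The set $\bar S\cup\bar S'$ has at least $a+\ell^2/2-2\ell$ elements, and it must precede $\bar T$ or $\bar T'$. Applying (2) to subsets gives (3).

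Fix a rectangle. A *variant* of a witness $\omega=(k,S,T)$ in it is a witness $(k,S',T')$ of the rectangle within distance $D$ of $\omega$. Let $M(\omega)$ be the union of $(S\setminus S')\cup(T\setminus T')$ over all variants. Call $\omega$ *loose* if $|M(\omega)|>\sqrt s$, and *rigid* otherwise.

**Lemma 5 (Separated witnesses).** Let $\Omega$ be a set of witnesses in the rectangle, with at most $s^8$ per centre.

(a) If distinct members with the same centre are at distance greater than $D$, then $|\Omega|\le(1+o(1))N$.

(b) If these distances exceed $3D$ and all members are loose, then $|\Omega|=O(D^2N/\sqrt s)$.

*Proof.* *Rare elements.* Call an element *rare* if it belongs to at most $s^{10}$ members. At most $2|\Omega|/s^9$ elements are not rare, so at most $2|\Omega|/s$ members have a centre that is not rare. Discard them.

Suppose we delete only rare elements from two remaining members, and that $\bar S<\bar T$ and $\bar S'<\bar T'$. Then the two members share a rare element. Otherwise, their rows and columns would meet in some $e\in\bar S\cap\bar T'$ and $f\in\bar S'\cap\bar T$, giving $e<f<e$. Each member shares a rare element with at most $2s^{11}$ members.

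Consider the members with more than $\ell$ rare elements in $S\cup T$, and delete $\ell$ of these from each. At most $2s^{11}$ of the events $\bar S<\bar T$ hold at once. By (2), there are $O(s^{11}2^{-\ell}N)\le N/s$ such members. Discard them too, and call the remainder $\Omega_1$. It suffices to prove both bounds for $\Omega_1$.

*Part (a): localization.* For $\omega\in\Omega_1$, at most $\ell+1$ members $\sigma\in\Omega_1$ have their centre in $\omega$ and satisfy $d(\omega,\sigma)\le\ell^4$. This is because their centres are rare, and are distinct by separation.

By averaging, there is $\rho\in\{0,\ell^2,\dots,\ell^4-\ell^2\}$ such that only an $O(1/\ell)$ fraction of the $\omega$ have such a $\sigma$ with $\rho<d(\omega,\sigma)\le\rho+\ell^2$. Discard those $\omega$.

Write $\omega\to\sigma$ if the centre of $\sigma$ is in $\omega$ and $d(\omega,\sigma)\le\rho$. In particular, $\omega\to\omega$. Discard the $O(1/\ell)$ fraction of members with more than $\ell^2$ in-neighbours, and restrict the relation to the remainder $\Omega_2$.

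Call an element *local* in $\omega$ if it is the centre of an out-neighbour of $\omega$. The choice of $\rho$ gives, within $\Omega_2$:

> **(L)** If $d(\omega,\omega')\le\ell^2$, $\omega\to\sigma$, and the centre of $\sigma$ is in $\omega'$, then $\omega'\to\sigma$.

*Part (a): applying Lemma 4.* Take $K=\Omega_2$. For $\omega=(k,S,T)$, let $S_\omega$ and $T_\omega$ be the sets of out-neighbours whose centres are in $S$ and in $T$, respectively. Let $\bar S,\bar T$ be the non-local parts of $S,T$. Put $\omega$ in $\mathcal W$ if:

1. $\bar S<\bar T$;
2. no $\omega'\in\Omega_2$ at distance greater than $\ell^2$ has $\bar S'<\bar T'$;
3. the last element of $\bar S$ lies in $\bar S'$ for every $\omega'$ sharing an out-neighbour with $\omega$.

By (2), condition 1 has probability $(1+o(1))2^{|S_\omega|+|T_\omega|}/N$. By (3) and the observation on rare elements, the probability that condition 1 holds and condition 2 fails is at most $2s^{11}2^{-\ell}/N$.

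Given condition 1, the last element of $\bar S$ is uniform in $\bar S$. Condition 3 involves at most $(\ell+1)\ell^2$ members, each with $|\bar S\setminus\bar S'|\le2\rho+\ell$. So it fails with conditional probability $o(1)$. The probability hypothesis of Lemma 4 thus holds with $w=(1-o(1))/N$.

To check compatibility, let $\omega,\omega'\in\mathcal W$, so that $d(\omega,\omega')\le\ell^2$. Take $e\in(S\cup\{k\})\cap(T'\cup\{k'\})$. If $e$ is local in either witness, (L) gives a common out-neighbour with centre $e$. It lies in $(S_\omega\cup\{\omega\})\cap(T_{\omega'}\cup\{\omega'\})$, as required.

Otherwise $e\in\bar S\cap\bar T'$, so $\bar S'<e<\bar T$ and $\bar S'\cap\bar T=\emptyset$. The sets $S'\cup\{k'\}$ and $T\cup\{k\}$ must then meet in a local element, so the witnesses share an out-neighbour by (L). By condition 3, the last element of $\bar S$ lies in $\bar S'$ and hence precedes $e\in\bar S$. This is impossible.

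Lemma 4 now gives $|\Omega_2|\le(1+o(1))N$.

*Part (b).* For $\omega\in\Omega_1$ and $e\in M(\omega)\cap S$, choose a variant with $e\notin S'$. The event that $S'<T'$ and $S'<e$ has probability at least $1/(2N)$. It forces $e$ to be among the last $D$ elements of $S$. Treat each $e\in M(\omega)\cap T$ symmetrically.

At most $2D$ of these events hold at once. So the event $E_\omega$ that some chosen variant has $S'<T'$ has probability at least $\sqrt s/(4DN)$.

Variants of distinct members with the same centre are at distance greater than $D$, and each member has at most $2s$ chosen variants. By (3), with probability at least $\sqrt s/(5DN)$, the event $E_\omega$ holds while $E_\sigma$ fails for every other member $\sigma$ with the same centre.

Suppose this happens simultaneously for $n$ members, and take a variant with $S'<T'$ for each. Their centres are distinct. Of any two of these variants, one contains the centre of the other, since otherwise we again get $e<f<e$. All the centres are rare, and a variant has at most $\ell+D$ rare elements besides its own centre.

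Hence $\binom n2\le n(\ell+D)$, so $n=O(D)$. Taking expectations proves (b). ∎

**Selecting witnesses.** We now prove Theorem 2. Let $t=r+1$. We may assume $t\le2\sqrt N$, because disjunctness is preserved when $r$ decreases, and $t=\lfloor2\sqrt N\rfloor$ already gives $\gamma=4-o(1)$. Put
$$t_1=\lceil(1-s^{-2})t\rceil,\qquad t_2=\lceil(1-s^{-2})(t-a)\rceil.$$

For each factor $k$, choose rows $S_i\cup\{k\}$ for $i=1,\dots,t_1$, using (D) and a fixed tie-breaking rule. After choosing $S_i$, *mark* a uniformly random $e_i\in S_i$. Each new row must avoid the earlier marks, as well as every element already used in $s^3$ of the sets $S_i$. Fewer than $(1-s^{-2})t+ta/s^3<t$ elements are forbidden, so this is possible.

For each $i$, choose columns $T_{ij}\cup\{k\}$ for $j=1,\dots,t_2$ by a fresh run of the same procedure, with marks $f_{ij}$, while also avoiding $S_i$. Again fewer than $t$ elements are forbidden.

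We reveal the array in lexicographic order, drawing $e_i$ after all the columns for $i$. When $(k,S_i,T_{ij})$ is selected, both $e_i$ and $f_{ij}$ are therefore still uniform.

Fix a mixed rectangle. By Lemma 2 with $c=s^3$, exceptional centres contribute at most $2s^5t=o(N)$ selected witnesses to it. Ignore them. Every other centre contributes at most $s^8$.

**Rigid witnesses.** Keep a selected rigid witness $\omega=(k,S_i,T_{ij})$ if $e_i,f_{ij}\notin M(\omega)$. This has conditional probability at least $1-\sqrt s/a$.

Every later witness of the same array omits $e_i$ from its row or $f_{ij}$ from its column. It therefore cannot be a variant of a kept witness. So Lemma 5(a) applies to the kept witnesses, and the expected number of selected rigid witnesses is at most $(1+o(1))N$.

**Loose witnesses.** Condition on the history up to the selection of a loose witness $(k,S,T)$. Each current or later row with $|S\setminus S_{i'}|\le3D$ marks a new element of $S$ with probability at least $\frac12$. After $3D+1$ such marks, no further such row occurs. The expected number of these rows is thus at most $2(3D+1)$.

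The same argument applies to the columns chosen for each row. So the expected number of later witnesses of the array within distance $3D$ is at most $\Delta=4(3D+1)^2$.

Keep the witness if this number is at most $2\Delta$, which has conditional probability at least $\frac12$. A greedy pass in order of selection retains at least a $1/(2\Delta+1)$ fraction of the kept witnesses, with distances greater than $3D$ within each array. By Lemma 5(b), the expected number of selected loose witnesses is $O(D^4N/\sqrt s)=o(N)$.

**Conclusion.** We have $t_1t_2\ge(1-o(1))\gamma N$. So for a suitable $\varepsilon(s)\to0$, each mixed rectangle contains on average at most
$$(1+o(1))N\le\frac{t_1t_2}{(1-\varepsilon(s))\gamma}$$
selected witnesses. Each pure rectangle contains at most $t_1t_2$. A factorization covers all $mt_1t_2$ of them, which gives the rank bound.

If $(1-\varepsilon(s))\gamma>1$, a factorization with at most $m$ terms can contain no mixed rectangle, and Lemma 1 applies. For the finitely many small $s$, set $\varepsilon(s)=1$. ∎

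### A.3 Proof of Theorem 3

**Part (a).** The bound is trivial for $r<10s^4$ once $C\ge4$. Otherwise, put $u=\lfloor r/(2s)\rfloor\ge5s^3$ and $h=\lfloor\log_su\rfloor$. By (D), each factor $k$ has a $u\times u$ array of witnesses $(k,S_{ki},T_{kj})$ whose $2u$ sets are pairwise disjoint.

Take a different factorization with at most $m$ terms. Let $K$ be the set of factors whose arrays meet none of its pure rectangles. By Lemma 1, $K\ne\emptyset$. Each factor outside $K$ accounts for a separate pure rectangle. So the $|K|u^2$ array witnesses with centres in $K$ are covered by at most $|K|$ mixed rectangles.

*Generic witnesses.* For a set $U$, let $\deg(U)$ count the pairs $(k,i)\in K\times[u]$ with $U\subseteq S_{ki}\cup\{k\}$. Put $L_n=u/(6s^{n+1})$. Call an array witness $(k,S,T)$ with $k\in K$ *generic* if
$$\deg(U\cup\{e\})\le\deg(U)/L_{|U|}\quad\text{for all }e\in T\text{ and all }U\subseteq S\cup\{k\}\text{ with }|U|<h.$$

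For fixed $U$, at most $sL_{|U|}$ elements $e$ violate the inequality, and each lies in at most one $T_{kj}$. So each row belongs to at most
$$\sum_n\frac{s^n}{n!}\,sL_n<\frac u2$$
non-generic witnesses. Some mixed rectangle therefore contains at least $u^2/2$ generic witnesses.

By Lemma 2 with $c=1$, exceptional centres account for at most $2s^2u\le u^2/4$ of these, and every other centre for at most $s^2$. The rectangle thus contains a set $\Gamma_0$ of at least $u^2/(4s^2)$ generic witnesses with distinct centres.

*Decreasing the degree.* Start with $U_0=\emptyset$. Suppose that $n<h$, that $|U_n|=n$, and that $\Gamma_n\subseteq\Gamma_0$ has at least $|\Gamma_0|/s^n$ members, all of whose rows contain $U_n$. Then $|\Gamma_n|\ge u/(4s)>s^2$.

Call an element *popular* if it lies in at least a $1/s$ fraction of these rows. At most $s^2$ elements are popular, so some $(k,S,T)\in\Gamma_n$ has an unpopular centre. Its column meets every row, so it contains a popular element $e$. Necessarily $e\in T$, and hence $e\notin U_n$.

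Let $U_{n+1}=U_n\cup\{e\}$, and let $\Gamma_{n+1}$ consist of the members of $\Gamma_n$ whose rows contain $e$. Genericity gives $\deg(U_{n+1})\le\deg(U_n)/L_n$.

After $h$ steps, $1\le\deg(U_h)\le mu/\prod_{n<h}L_n$. That is,
$$m\ge u^{h-1}\,6^{-h}\,s^{-h(h+1)/2}.$$
With $\lambda=\log_sr$, both $h$ and $\log_su$ equal $\lambda-O(1)$. Hence $\log_sm\ge\lambda^2/2-O(\lambda)$, which is (a).

**Part (b).** Choose a prime $t$ with $r<t\le2r$. Let $b$ be the least integer with $q^b\ge t^2$, so that $b\le2\log r+3\le5\log r$. Fix a $q$-element set $P\subseteq\mathbb F_t$.

The main factors are the pairs $(p,z)\in P^b\times\mathbb F_t^b$. The helper factors are the tuples $(c,\alpha,\beta,v)$ with $c\in[b]$, distinct $\alpha,\beta\in P$, and $v\in\mathbb F_t$. For each main factor and all $i,j\in\mathbb F_t$, create a source $X_{p,z,i}$ and a sink $Y_{p,z,j}$ with
$$\mathrm{Ch}_{X_{p,z,i}}=\{(p,z)\}\cup\{(c,p_c,\beta,\ z_c+(p_c-\beta)i):c\in[b],\ \beta\ne p_c\},$$
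$$\mathrm{Pa}_{Y_{p,z,j}}=\{(p,z)\}\cup\{(c,\alpha,p_c,\ z_c+(p_c-\alpha)j):c\in[b],\ \alpha\ne p_c\}.$$
These sets have size $1+b(q-1)\le s$.

*Disjunctness.* No two of the $t$ parents of a main factor share a helper. For a helper $(c,\alpha,\beta,v)$, fix $p$ with $p_c=\alpha$, and fix $z$ outside coordinate $c$. For each $i$, set $z_c=v-(\alpha-\beta)i$. This gives $t$ parents with distinct main factors.

Their other helpers have last entries $v+(\beta-\beta')i$ in coordinate $c$, and $z_{c'}+(p_{c'}-\beta')i$ in coordinates $c'\ne c$. All of these are injective in $i$. So each factor has $t>r$ parents, no two of which share another factor. Children are symmetric.

*A second factorization.* For $(i,j,w)\in\mathbb F_t^2\times\mathbb F_t^b$, take all sources $X_{p,\,w-(i+j)p,\,i}$ and all sinks $Y_{p',\,w-(i+j)p',\,j}$, where $p,p'\in P^b$. If $p=p'$, the source and sink share a main factor. If $p_c=\alpha\ne\beta=p'_c$, they share the helper $(c,\alpha,\beta,\ w_c-\beta i-\alpha j)$. So these variables form a rectangle. Its sources have no common factor, so it is not a rectangle of $G$.

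The edge $(X_{p,z,i},Y_{p,z,j})$ lies in the rectangle indexed by $(i,j,z+(i+j)p)$. These $t^{b+2}$ rectangles can therefore replace the $q^bt^b\ge t^{b+2}$ main factors, and $G$ is not identifiable.

Finally, $m=q^bt^b+bq(q-1)t\le t^{b+4}$ and $b\le2\log t/\log q+1$, which gives (b). ∎

### A.4 Proof of Proposition 1

Number the factors of a non-identifiable $G$ from 1 to $m$. Form $G_j$ by giving each of the first $j$ factors a new exclusive parent and a new exclusive child. Each $G_j$ is $s$-sparse and $r$-disjunct. The graph $G_m$ is $r'$-disjunct for every $r'$, so it is identifiable by Theorem 3(a). Choose $j$ such that $G_j$ is identifiable and $G_{j-1}$ is not.

Suppose the matrix of $G_{j-1}$ had a factorization with fewer than $m$ terms. Appending the rectangle of factor $j$ in $G_j$ would give a factorization for $G_j$ with at most $m$ terms. By identifiability, the original terms would be the rectangles of the other $m-1$ factors.

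Since $r\ge s-1$, the graph $G_{j-1}$ has a witness with centre $j$, and none of those rectangles covers it. This contradiction shows that the matrix of $G_{j-1}$ has rank $m$. ∎
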